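# Beyond the Training Run: Limits of Adaptive Parameter Selection for Kernel-Based Gradient Descents

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far adaptive parameter selection for kernel-based gradient descent (KGD) can go without the empirical effective dimension. We consider strategies that see the labels and every residual vector of an infinitely long training run, to polynomially many digits, and return an arbitrary kernel expansion. We construct a low-rank regression problem and a pure-noise problem whose runs are asymptotically indistinguishable. Consequently, no such strategy adapts to both the regularity index $r$ and the capacity index $s$. A matching stopping rule yields a complete description of the rates that are attainable simultaneously in the $L^2$, empirical and RKHS norms. In particular, minimax adaptation over a compact set of indices in $(1/2,\infty)\times(0,1)$ is possible if and only if the set contains no two points with $r<r'$ and $s<s'$.

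## 1 Introduction

The number of iterations is the regularization parameter of KGD. With $n$ samples, regularity $r$ and capacity $s$, about $n^{1/(2r+s)}$ iterations give the minimax errors $n^{-r/(2r+s)}$ in $L^2$ and $n^{-(r-1/2)/(2r+s)}$ in the reproducing kernel Hilbert space (RKHS); see Caponnetto and De Vito (2007) and Blanchard and Mücke (2018). Since neither index is known in practice, the number must be selected from the data.

Liu, Lei, Chang and Lin (2026) propose the backward selection principle (BSP) for this task. It has two ingredients. The first is the size of the increment between successive iterates. As they observe, this increment is determined by the residual, so it comes with the training run. The second is a threshold built from the empirical effective dimension, which they obtain from an eigendecomposition of the kernel matrix.

A natural improvement would be to remove the second ingredient, and there is some reason to expect that this can be done. The noise in the labels already acts as a random probe of the kernel matrix. Moreover, when the positive eigenvalues are simple, the exact sequence of training losses generically determines all of them.

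We show that the improvement is impossible, even with polynomially many digits of precision. Our contributions are the following.

1. For any two classes with indices $(r,s)$ and $(r',s')$, a strategy that uses only the run has error at least of order $n^{-r/(2r+s')}$ on one of them. This is the rate for the regularity of the first class combined with the capacity of the second. It is polynomially worse than both minimax rates when $r<r'$ and $s<s'$.
2. This pairwise obstruction is the only one. Any family of target rates that avoids it is attained by a stopping rule that reads only the training loss.

The main step is to couple two random-design problems so that their entire runs agree as sequences of vectors in $\mathbb R^n$.

Section 2 defines the strategies and discusses earlier work. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

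## 2 KGD with one-run selection strategies

In this section, we specify the information available to a strategy and compare the setting with related works.

### 2.1 One-run selection strategies

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$ with $\sup_xK(x,x)\le1$, and let $\|\cdot\|_K$ be the norm of its RKHS $\mathcal H_K$. For a sample $D=\{(x_i,y_i)\}_{i=1}^n$, write $\mathbb K$ for the kernel matrix, $y$ for the label vector, and $\|f\|_D^2=n^{-1}\sum_if(x_i)^2$. Unmarked norms are Euclidean or operator norms.

Fix a step size $\beta\in(0,1]$. The KGD iterate $f_t$ is the combination of $K_{x_1},\dots,K_{x_n}$ with coefficient vector $\mathbf c_t$, where

$$
\mathbf c_t=\frac\beta n\sum_{u=0}^{t-1}v_u,\qquad v_t:=y-\mathbb K\mathbf c_t=Q^ty,\qquad Q:=I-\frac\beta n\mathbb K .
$$

We call $(v_t)_{t\ge0}$ the *run* and $\mathcal L_t:=\|v_t\|^2/n$ the *training loss*.

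**Definition 1 (One-run strategy).** An *$\eta$-accurate run* is a sequence $(\tilde v_t)_{t\ge0}$, depending measurably on $(\mathbb K,y)$, with $\sup_t\|\tilde v_t-v_t\|\le\eta$. A *one-run strategy* is a measurable, possibly randomized, map from $(\tilde v_t)_{t\ge0}$ to a vector $\hat{\mathbf c}\in\mathbb R^n$. Its estimator is $\hat f=\sum_i\hat c_iK_{x_i}$. A *stopping rule* is the special case $\hat{\mathbf c}=(\beta/n)\sum_{u<\hat t}\tilde v_u$.

We make three comments on this definition.

⋄ **Available information.** The strategy may know $n$, $\beta$, the kernel function and the noise distribution. Its computation is unrestricted, and it may search backward as BSP does. It learns about the inputs $x_i$ only through the run.

⋄ **Statistics covered.** We have $\|f_u-f_t\|_D^2=\|v_t-v_u\|^2/n$ and $\|f_u-f_t\|_K^2=(\mathbf c_u-\mathbf c_t)^\top(v_t-v_u)$. Hence the run determines the test statistics of BSP and of the discrepancy, balancing and Lepskii principles. What is withheld is the function
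$$\mathcal N_D(\lambda)=\operatorname{Tr}[(\mathbb K+n\lambda I)^{-1}\mathbb K]$$
used to set thresholds.

⋄ **Precision.** Guarantees are required to hold for every $\eta$-accurate run. Our lower bound permits $\eta=\exp(-n^\alpha)$ for some $\alpha>0$, whereas our upper bound needs only $\eta=1/n$.

### 2.2 Related works

• **Rules using the effective dimension.** Blanchard, Mathé and Mücke (2019) adapt to both indices, in the $L^2$ and RKHS norms, up to $\log\log n$ factors. Liu et al. (2026) and Nguyen and Mücke (2026) state rates without such factors. All three use an empirical effective dimension. Our gaps are polynomial, so the first result already serves as a benchmark, and we use it as such. BSP as stated returns its last iteration when no iteration passes its test, a default that is unsuitable when the target is zero.

• **Discrepancy principles.** The plain discrepancy principle incurs a term of order $n^{-1/2}$ in the squared error (Celisse and Wahl, 2021). For kernel conjugate gradients, Blanchard and Krämer (2010) give a rule that adapts to $r$ but is worst-case in $s$, and they ask for a rule adapting to both. Our results show that such a rule must use information beyond the KGD run.

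• **Lower bounds for stopping rules.** The closest result is that of Blanchard, Hoffmann and Reiß (2018). They limit the adaptivity of *sequential* rules for truncated SVD with a known spectrum. Their obstruction disappears once the whole path is available, whereas ours concerns the whole path. The veto of Bakushinskii (1984) is similar in spirit, but concerns an unknown level of deterministic noise.

• **Proof techniques.** Matching moments under two priors is a classical device (Lepski, Nemirovski and Spokoiny, 1999). Rotation invariance is used in Krylov lower bounds by Chewi et al. (2023); see also Dereziński, Epperly and Meyer (2026). Those bounds limit the number of matrix–vector products, while our run has infinite length. The relation between finite precision and clusters of eigenvalues is familiar from Greenbaum (1989). Our upper bound applies the idea of Lepskii (1990) for nested classes, together with standard operator estimates.

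## 3 Theoretical behaviors

The samples are drawn independently from a distribution $\rho$ with regression function $f_\rho$ and marginal $\rho_X$. Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. Let $L_K$ be the kernel integral operator, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$.

We use the assumptions of Liu et al. (2026), with constants normalized. Fix $M,\gamma>0$ large enough to admit standard normal noise, for example $M=1$ and $\gamma=2$. For $r\ge1/2$ and $0<s<1$, the class $\mathcal P(r,s)$ consists of the distributions satisfying the following.

**Assumption 1 (Noise).** The noise $\varepsilon=y-f_\rho(x)$ satisfies $E[e^{|\varepsilon|/M}-|\varepsilon|/M-1\mid x]\le\gamma^2/(2M^2)$.

**Assumption 2 (Regularity).** $f_\rho=L_K^rh$ with $\|h\|_\rho\le1$.

**Assumption 3 (Capacity).** $\sigma_j\le j^{-1/s}$ for all $j$.

We write $\mathcal P(\infty,s)$ for the subclass with $f_\rho=0$. It is contained in every $\mathcal P(r,s)$.

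### 3.1 Two problems with the same run

All lower bounds use one fixed kernel on one fixed compact space:

$$
K(x,x')=\langle x,x'\rangle,\qquad \mathcal X=\Big\{x\in\ell^2:\sum_j(1+\log j)x_j^2\le1\Big\}.\tag{1}
$$

Fix $r\ge1/2$ and $s,s'\in(0,1)$. Put

$$
\lambda=n^{-\frac1{2r+s'}},\quad J=\Big\lfloor\frac{\lambda^{-s'}}{20}\Big\rfloor,\quad
\alpha=\frac{\min\{s,s',2r-s'\}}{50(2r+s')},\quad k=2\lceil n^{2\alpha}\rceil.\tag{2}
$$

Let $\theta_j=2+\cos\frac{(2j-1)\pi}{2k}$, $j\le k$, be the Chebyshev nodes of $[1,3]$, and let $\theta_j=2$ for $j>k$. An input has coordinates $\sqrt{\lambda\theta_j}\,z_j$ for $j\le d$ and zero afterwards. The $z_j$ are independent standard normal variables, each reset to zero if its modulus exceeds $\log n$. The noise $\varepsilon$ is standard normal and independent of the input.

- **Model 1 (signal).** Draw $A$ uniformly from $[2J,4J]$. Set $d=k+1$ and $y=\sqrt{A/n}\,z_d+\varepsilon$.
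- **Model 0 (pure noise).** Draw $m$ uniformly from $\{2J+2,2J+4,\dots,4J\}$. Set $d=k+m$ and $y=\varepsilon$.

In each model the parameter is drawn once, and the $n$ samples are then independent.

The labels in Model 1 have energy about $A$ along one direction. Those in Model 0 have energy about $m$, spread over $m$ directions with nearly equal eigenvalues. Sampling separates these eigenvalues, and a precise run could detect the separation. The first $k$ coordinates are included to conceal it.

Let $G=\mathbb K/(n\lambda)$. Decompose $y=y_\perp+y_\parallel$, with $y_\perp$ in the null space of $G$ and $y_\parallel$ in its range. With $p=k/2-1$, define the matrix

$$
F=[\,y_\perp,\ y_\parallel,\ Gy_\parallel,\ \dots,\ G^py_\parallel\,].
$$

**Proposition 1.** *For large $n$, the distributions of Model 1 belong to $\mathcal P(r,s)$ and those of Model 0 belong to $\mathcal P(\infty,s')$. Moreover:*

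*(a) The total variation distance between the laws of $F$ in the two models tends to zero.*

*(b) There is a run $(\tilde v_t)$, depending measurably on $(\mathbb K,y)$, with*
$$
\tilde v_t=v_t\ \text{ for }t\le n^\alpha,\qquad \sum_{t\ge0}\|\tilde v_t-v_t\|\le\exp(-n^\alpha),\tag{3}
$$
*which equals one fixed function of $F$ with probability $1-o(1)$ in each model.*

### 3.2 Adaptive stopping rules along chains

Let $\Omega=(1/2,\infty)\times(0,1)$. Write $(r,s)\preceq(r',s')$ if $r\le r'$ and $s\ge s'$. In that case $\mathcal P(r',s')\subset\mathcal P(r,s)$, because $\|L_K\|\le1$. A *chain* is a totally ordered subset of $\Omega$. Equivalently, it contains no two points with $r<r'$ and $s<s'$.

Let $\mathcal T$ be the set of powers of two in $[2,n]$, and let $t(r,s)$ be the smallest power of two that is at least $n^{1/(2r+s)}$.

**Definition 2 (Chain rule).** Given a compact chain $\Gamma$ and a constant $C_\Gamma$, accept $(r,s)\in\Gamma$ if

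$$
\frac{\|\tilde v_{u/2}\|^2-\|\tilde v_u\|^2}{n}\le C_\Gamma\Big(u^{-2r}+\frac{u^s}n\Big)\qquad\text{for all }u\in\mathcal T.\tag{4}
$$

Let $(\hat r,\hat s)$ be the $\preceq$-largest accepted point, and stop at $\hat t=t(\hat r,\hat s)$. If no point is accepted, stop at $\hat t=1$.

The accepted set is compact, so its largest point exists whenever it is nonempty.

**Proposition 2.** *There are constants $C_\Gamma,C,n_0$, depending only on $\Gamma,\beta,M,\gamma$, with the following property. For $n\ge n_0$, every kernel, every $(r,s)\in\Gamma$, every $\rho\in\mathcal P(r,s)$ and every $(1/n)$-accurate run, the chain rule satisfies*

$$
\max\{\|\hat f-f_\rho\|_\rho,\|\hat f-f_\rho\|_D\}\le Cn^{-\frac r{2r+s}},\qquad
\|\hat f-f_\rho\|_K\le Cn^{-\frac{r-1/2}{2r+s}}
$$

*with probability at least $1-C/\log n$.*

### 3.3 Optimal generalization error bounds for one-run strategies

Proposition 1 leads to our main lower bound, which holds in the three norms at once.

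**Theorem 1.** *Let $r\ge1/2$ and $s,s'\in(0,1)$. Use the kernel (1) and the run of Proposition 1(b). Let $\mathcal B$ be the event*

$$
\min\{\|\hat f-f_\rho\|_\rho,\|\hat f-f_\rho\|_D\}\ge\tfrac1{25}\,n^{-\frac r{2r+s'}}
\quad\text{and}\quad
\|\hat f-f_\rho\|_K\ge\tfrac1{25}\,n^{-\frac{r-1/2}{2r+s'}} .
$$

*Then, uniformly over all one-run strategies,*

$$
\sup_{\rho\in\mathcal P(r,s)}P_\rho(\mathcal B)+\sup_{\rho\in\mathcal P(\infty,s')}P_\rho(\mathcal B)\ge1-o(1).
$$

To show that the bound is sharp, we describe everything that one strategy can achieve. A *requirement* $i$ consists of a point $(r_i,s_i)\in\Omega$, one of the three norms $\|\cdot\|_{(i)}$, and an exponent $e_i$. Put $a_i=1/2$ for the RKHS norm and $a_i=0$ for the other two.

A sequence of strategies *meets* requirement $i$ at precision $\eta_n$ if, for some constant $C$,

$$
\sup P_\rho\big(\|\hat f-f_\rho\|_{(i)}>Cn^{-e_i}\big)\to0 .
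$$

The supremum is over kernels, distributions $\rho\in\mathcal P(r_i,s_i)$ and $\eta_n$-accurate runs.

**Theorem 2.** *For every compact rectangle $R\subset\Omega$ there is $\alpha_R>0$ such that the following holds whenever $\exp(-n^{\alpha_R})\le\eta_n\le1/n$ for large $n$. A family of requirements with points in $R$ can be met by a single sequence of one-run strategies if and only if every ordered pair $i,j$, including $i=j$, satisfies*

$$
e_i\le\frac{r_i-a_i}{2r_i+s_j}\qquad\text{or}\qquad e_j\le\frac{r_i-a_j}{2r_i+s_j}.\tag{5}
$$

*When (5) holds, a chain rule meets all the requirements.*

The family may be infinite and may mix the norms. Choosing the minimax exponents gives the following characterization.

**Corollary 1.** *Let $\Gamma\subset\Omega$ be compact, fix any one of the three norms, and take the precision as in Theorem 2. Some one-run strategy attains the minimax rate on $\mathcal P(r,s)$ for every $(r,s)\in\Gamma$ if and only if $\Gamma$ is a chain.*

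Thus a single run suffices to adapt to $r$ when $s$ is known, and also to $s$ when $r$ is known. It does not suffice on any set with an interior point.

For example, the classes $(1,1/4)$ and $(2,3/4)$ have minimax $L^2$ exponents $4/9$ and $8/19$. The maximal pairs of exponents for one-run strategies are exactly $(4/9,\,4/11)$ and $(4/11,\,8/19)$.

The failure is strongest at the endpoint $r=1/2$.

**Corollary 2.** *Let $0<s<s'<1$, and take $\alpha$ from (2) with $r=1/2$. Suppose that a one-run strategy attains the minimax $L^2$ rate $n^{-1/(2+2s)}$ on $\mathcal P(1/2,s)$ at precision $\exp(-n^\alpha)$. Then, for the kernel (1) and the run (3), there are $\rho_n\in\mathcal P(\infty,s')$ under which, with probability tending to one,*

$$
\|\hat f\|_{\rho_n}^2\ge n^{-1/(1+s')}/625,\qquad \|\hat f\|_K\ge1/25 .
$$

Such a strategy is therefore not uniformly consistent in the RKHS norm, even for the zero target. As $s'\uparrow1$, the exponent in the first bound approaches that of the $n^{-1/2}$ term of the discrepancy principle.

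## 4 Further discussion

The effective dimension in BSP supplies information that no processing of the increments can replace. Without it, the attainable rates are exactly those described by (5).

The result has three limits.

- It concerns information rather than running time. The trace of $\mathbb K$ distinguishes our two models, and we do not claim that an eigendecomposition is necessary.
- The hard distributions depend on $n$, as is usual for minimax bounds. They also use the fact that Assumption 3 is only an upper bound.
- We make no claim about infinitely precise runs, from which the eigenvalues in our models could be recovered. The optimal value of $\alpha$ remains open.

## References

Bakushinskii, A. B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* 24.

Bhatia, R. (1997). *Matrix Analysis.* Springer.

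Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* 12. arXiv:1710.07278.

Blanchard, G. and Krämer, N. (2010). Optimal learning rates for kernel conjugate gradient regression. arXiv:1009.5839.

Blanchard, G., Mathé, P. and Mücke, N. (2019). Lepskii principle in supervised learning. arXiv:1905.10764.

Blanchard, G. and Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* 18.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.

Celisse, A. and Wahl, M. (2021). Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. *J. Mach. Learn. Res.* 22.

Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. *FOCS*.

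Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dereziński, M., Epperly, E. N. and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Greenbaum, A. (1989). Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.* 113.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Liu, X., Lei, Y., Chang, X. and Lin, S.-B. (2026). Beyond cross-validation: adaptive parameter selection for kernel-based gradient descents. arXiv:2603.03401.

Nguyen, M. and Mücke, N. (2026). A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017.

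Rudi, A., Canas, G. D. and Rosasco, L. (2013). On the sample complexity of subspace learning. *NIPS*. Extended version: arXiv:1408.5032.

## Appendix A: Operator estimates and a perturbation lemma

Let $L_{K,D}f=n^{-1}\sum_if(x_i)K_{x_i}$ and $q_t(x)=(1-\beta x)^t$. For $f\in\mathcal H_K$ we have $\|f\|_D=\|L_{K,D}^{1/2}f\|_K$ and $\|f\|_\rho=\|L_K^{1/2}f\|_K$. We also use

$$
\sup_{0\le x\le1}x^\nu q_t(x)\le(\nu/(\beta t))^\nu,\qquad \nu>0.\tag{A1}
$$

**Lemma A.1.** *For any labels and any $0\le t<u$,*

$$
\|f_u-f_t\|_D^2\le\mathcal L_t-\mathcal L_u,\qquad\|f_u-f_t\|_K^2\le u(\mathcal L_t-\mathcal L_u).
$$

*Proof.* Expand $y/\sqrt n$ in an eigenbasis of $\mathbb K/n$. The null space contributes nothing. At an eigenvalue $x>0$, the squared coefficient has weight $(q_t-q_u)^2$ in the squared empirical norm, $(q_t-q_u)^2/x$ in the squared RKHS norm, and $q_t^2-q_u^2$ in $\mathcal L_t-\mathcal L_u$. Both claims follow from $0\le q_u\le q_t$ and $q_t-q_u\le uxq_t$. ∎

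**Lemma A.2.** *Let $(r,s)$ lie in a compact subset of $\Omega$, let $\rho\in\mathcal P(r,s)$, and put $t_0=t(r,s)$. For large $n$, with probability at least $1-C/\log n$:*

*(i) $L_K\le2L_{K,D}+t_0^{-1}I$.*

*(ii) For all $t\ge1$, we have $\|q_t(L_{K,D})f_\rho\|_K\le C(t\wedge t_0)^{1/2-r}$ and $\|q_t(L_{K,D})f_\rho\|_D\le C(t\wedge t_0)^{-r}$.*

*(iii) For all $u\in\mathcal T$, the noise vector satisfies $V_u:=n^{-1}\varepsilon^\top(I-Q^{2u})\varepsilon\le C(u\vee t_0)^s/n$.*

*The constants depend only on the compact set and on $\beta,M,\gamma$.*

*Proof.* (i) Lemma 3.6 of Rudi, Canas and Rosasco (2013) states that, if $\frac9n\log\frac n\delta\le\mu\le\|L_K\|$, then
$$\|(L_K+\mu I)^{1/2}(L_{K,D}+\mu I)^{-1/2}\|^2\le2$$
with probability at least $1-\delta$. Take $\mu=1/t_0$ and $\delta=1/n$. If $1/t_0>\|L_K\|$, the claim is trivial.

(ii) Both norms decrease with $t$, so we may assume $t\le t_0$. Write $f_\rho=L_K^\nu g$ with $\nu=r-1/2$ and $\|g\|_K\le1$.

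If $\nu\le1/2$, then (i) and the Löwner–Heinz inequality give $L_K^{2\nu}\le2(L_{K,D}+t^{-1}I)^{2\nu}$. By (A1), $\|q_t(L_{K,D})L_K^\nu\|\le Ct^{-\nu}$.

If $\nu>1/2$, we use

$$
\|L_K^\nu-L_{K,D}^\nu\|\le\max\{1,\nu\}\,\|L_K-L_{K,D}\|_{HS}^{\min\{1,\nu\}} .
$$

For $\nu\le1$ this follows from Bhatia (1997, Theorem X.1.1). For $\nu>1$ it is the Lipschitz inequality in the Hilbert–Schmidt norm. Since $E\|L_K-L_{K,D}\|_{HS}^2\le1/n$, the Hilbert–Schmidt norm is at most $n^{-1/2}\log n$ with probability at least $1-(\log n)^{-2}$. Moreover, $\min\{1,\nu\}/2>\nu/(2r+s)$, with a gap that is uniform on the compact set. The difference of the powers is thus at most $Ct_0^{-\nu}$, and (A1) again gives $\|q_t(L_{K,D})L_K^\nu\|\le Ct^{-\nu}$.

This proves the RKHS bound. For the empirical norm and $t\ge2$, write $q_t=q_{\lfloor t/2\rfloor}q_{\lceil t/2\rceil}$ and apply (A1) with exponent $1/2$ to one factor. The case $t=1$ is trivial.

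(iii) Since $V_u$ increases with $u$, it suffices to treat $u\ge t_0$. Let $P$ project onto the first $\lceil u^s\rceil$ eigenfunctions of $L_K$ in $\mathcal H_K$. The bound $1-q_{2u}(x)\le\min\{1,2ux\}$ and Ky Fan's maximum principle give

$$
\operatorname{Tr}(I-Q^{2u})\le\lceil u^s\rceil+\frac{2u}n\sum_{i=1}^n\|(I-P)K_{x_i}\|_K^2 .
$$

The summands are independent, lie in $[0,1]$, and have mean $\sum_{j>\lceil u^s\rceil}\sigma_j\le Cu^{s-1}$. By Chebyshev's inequality, the trace is at most $Cu^s$ except with probability $Cu^{1-s}/n\le Cu^{-s}$.

Assumption 1 bounds the conditional second and fourth moments of the noise, and $0\le I-Q^{2u}\le I$. Given the inputs, both the mean and the variance of $nV_u$ are therefore at most $C\operatorname{Tr}(I-Q^{2u})$. A second use of Chebyshev's inequality gives $nV_u\le Cu^s$ except with probability $Cu^{-s}$. These probabilities sum to at most $Ct_0^{-s}$ over dyadic $u\ge t_0$. ∎

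The next lemma explains why the first $k$ coordinates conceal small perturbations. We write TV for the total variation distance between laws.

**Lemma A.3.** *Let $\chi\in\mathbb R^k$ have independent $\chi^2_1$ entries. Let $B$ be a matrix and $b$ a vector such that all entries of $B-I$ and $b$ have modulus at most $k^{-6}$. Then $\mathrm{TV}(B\chi+b,\chi)=O(k^{-1/2})$, uniformly in $B$ and $b$.*

*Proof.* The density of $\chi$ is $\pi(x)\propto\prod_jx_j^{-1/2}e^{-x_j/2}$ on the positive orthant. Since $\|B-I\|\le k^{-5}$, we have $\det B=1+O(k^{-4})$. A change of variables gives

$$
\mathrm{TV}(B\chi+b,\chi)=E\Big(1-\frac{\pi(B\chi+b)\det B}{\pi(\chi)}\Big)_+ .
$$

With probability $1-O(k^{-1/2})$, we have $\min_j\chi_j\ge k^{-3}$ and $\sum_j\chi_j\le2k$. On this event each coordinate moves by at most $3k^{-5}$, and hence by a relative amount at most $3k^{-2}$. The ratio in the display is then $1+O(1/k)$. ∎

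## Appendix B: Proof of propositions

### Proof of Proposition 1

Put $\zeta=J/\sqrt n$, which is of order $n^{-(2r-s')/(4r+2s')}$. The choices in (2) give

$$
k=o(\lambda^{-s}),\qquad k=o(J),\qquad k^{10}\zeta\to0,\qquad \frac{\lambda^{2r}}{25}\le\frac Jn\le\frac{\lambda^{2r}}{20}.\tag{B1}
$$

Here and below, $n$ is large.

**Step 1: Membership in the classes.** In both models $d\le5J\le\lambda^{-s'}/4$. Hence every input satisfies
$$\sum_j(1+\log j)x_j^2\le3\lambda d(1+\log d)\log^2n\le1,$$
and so lies in $\mathcal X$.

The nonzero eigenvalues of $L_K$ are $\lambda\theta_j\operatorname{Var}(z_1)$, $j\le d$, where $1/2\le\operatorname{Var}(z_1)\le1$. They lie in $[\lambda/2,3\lambda]$. Assumption 3 follows from $d\le(3\lambda)^{-s}$ in Model 1 and from $d\le(3\lambda)^{-s'}$ in Model 0.

In Model 1, $f_\rho$ is an eigenfunction with eigenvalue at least $\lambda$, and $\|f_\rho\|_\rho^2\le4J/n\le\lambda^{2r}$. This gives Assumption 2.

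The probability that any coordinate of the sample is reset is at most $2nd\,e^{-(\log n)^2/2}=o(1)$. We may therefore use untruncated Gaussian coordinates in the rest of the proof.

**Step 2: Reduction to $k$ spectral statistics.** We have $G=Z\Theta Z^\top/n$, where $Z$ is an $n\times d$ standard Gaussian matrix and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_d)$. With probability at least $1-2e^{-d/2}$, the singular values of $Z$ lie within $2\sqrt d$ of $\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). We work on this event, on which

$$
\|Z^\top Z/n-I\|\le w/3,\qquad w:=15\sqrt{d/n}\le\zeta .
$$

The nonzero eigenvalues of $G$ are those of $\Theta^{1/2}(Z^\top Z/n)\Theta^{1/2}$. By Weyl's inequality they can be labeled $\tilde\theta_1,\dots,\tilde\theta_d$ so that $|\tilde\theta_i-\theta_i|\le w$.

Each Chebyshev node is at distance at least $1/(2k^2)$ from the endpoints of $[1,3]$. Since $k$ is even, it is also at distance at least $1/k$ from $2$. Thus (B1) gives

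$$
\tilde\theta_i\in[1,3]\quad(i\le d),\qquad|\tilde\theta_i-2|\ge\frac1{2k}\quad(i\le k).\tag{B2}
$$

Let $\psi_i$ be corresponding orthonormal eigenvectors, and put $g_i=\langle y,\psi_i\rangle$.

Let $\varphi_1,\dots,\varphi_k$ be the Lagrange polynomials for the nodes $\theta_1,\dots,\theta_k$. In terms of the Chebyshev polynomials $T_l$,
$$\varphi_j(2+x)=\frac1k\Big(1+2\sum_{l=1}^{k-1}T_l(\theta_j-2)T_l(x)\Big).$$
This formula and Markov's inequality for polynomials give

$$
|\varphi_j|\le2,\qquad|\varphi_j'|\le2k^2,\qquad|\varphi_j''|\le2k^4\qquad\text{on }[1,3].\tag{B3}
$$

Define $S_j=\langle y_\parallel,\varphi_j(G)y_\parallel\rangle=\sum_{i\le d}\varphi_j(\tilde\theta_i)g_i^2$. In vector form,

$$
S=B\,(g_1^2,\dots,g_k^2)^\top+b+W\varphi(2),\tag{B4}
$$

where

$$
B_{ji}=\varphi_j(\tilde\theta_i),\qquad W=\sum_{i>k}g_i^2,\qquad b_j=\sum_{i>k}g_i^2\big(\varphi_j(\tilde\theta_i)-\varphi_j(2)\big).
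$$

By (B3), the entries of $B-I$ have modulus at most $2k^2w=o(k^{-6})$. We shall verify three further facts in each model.

- **(F1)** Given the parameter, $Z$ and $(g_i)_{i>k}$, the law of $(g_1,\dots,g_k)$ is within $o(1)$ of $N(0,I_k)$ in total variation.
- **(F2)** $\max_j|b_j|=o_P(k^{-6})$.
- **(F3)** $\mathrm{TV}(W,U)\to0$, where $U$ is uniform on $[2J,4J]$.

**Step 3: Model 0.** Given $(m,Z)$, the $g_i$ are independent and standard normal. This proves (F1).

Taylor's formula and (B3) give

$$
|b_j|\le2k^2\Big|\sum_{i>k}g_i^2(\tilde\theta_i-2)\Big|+k^4w^2W .
$$

Here $w^2W=O_P(\zeta^2)$. The centered sum $\sum_{i>k}(g_i^2-1)(\tilde\theta_i-2)$ has conditional variance at most $2mw^2=O(\zeta^2)$. For the remaining sum, we use the identity

$$
\sum_{i>k}(\tilde\theta_i-2)=(\operatorname{Tr}G-\operatorname{Tr}\Theta)-\sum_{i\le k}(\tilde\theta_i-\theta_i).
$$

Given $m$, the first term on the right is centered with variance at most $18d/n\le w^2$. The second has modulus at most $kw$. Altogether $\max_j|b_j|=O_P(k^4\zeta)$, and (F2) follows from (B1).

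The $\chi^2_{2i}$ density is $\frac12e^{-x/2}(x/2)^{i-1}/(i-1)!$, and its sum over all $i\ge1$ equals $1/2$. The density of $W$ is an average of $J$ of these densities, so it is at most $1/(2J)$. Also $W=m+O_P(\sqrt J)$, so $P(2J\le W\le4J)\to1$. These two facts imply (F3).

**Step 4: Model 1.** Now $w=O(\sqrt{k/n})$ and $y=\sqrt{A/n}\,Z_d+\varepsilon$, where $Z_d$ is the last column of $Z$. The vector $(G-2I)Z_d$ is the last column of $Z\Theta(Z^\top Z/n-I)$, so its norm is at most $2\sqrt n\,w$. By (B2),

$$
\Big(\sum_{i\le k}\langle Z_d,\psi_i\rangle^2\Big)^{1/2}\le4kw\sqrt n .\tag{B5}
$$

Given $(A,Z)$, the $g_i$ are independent normal variables of variance one. By (B5), the mean of $(g_1,\dots,g_k)$ has norm at most $8kw\sqrt J=O(k^2\zeta)=o(1)$. This proves (F1).

The vector $Z_d$ lies in the range of $G$, and $\|Z_d\|^2=n(1+o(1))$. After choosing the sign of $\psi_d$, (B5) gives $\tau:=\langle Z_d,\psi_d\rangle/\sqrt n=1+o(1)$. Moreover,

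$$
W=(\tau\sqrt A+\xi)^2,
$$

where $\xi=\langle\varepsilon,\psi_d\rangle$ is standard normal and independent of $(A,Z)$. Therefore $\max_j|b_j|\le2k^2wW=O_P(k^3\zeta)$, which proves (F2).

Fix $Z$ and a value of $\xi$ with $|\xi|\le J^{1/4}$. Uniformly on $[2J,4J]$, the map $A\mapsto W$ has derivative $1+o(1)$ and satisfies $W=A(1+o(1))$. Thus the conditional density of $W$ is at most $(1+o(1))/(2J)$ and has mass $1-o(1)$ on $[2J,4J]$. This proves (F3).

**Step 5: From the statistics to the vectors.** In either model, given the parameter, $Z$ and all the $g_i$, the variable $\|y_\perp\|^2$ has law $\chi^2_{n-d}$. This law has a unimodal density of height $O(n^{-1/2})$. Adding an independent $\chi^2_d$ variable therefore changes it by $O(d/\sqrt n)=O(\zeta)$ in total variation.

Condition on the parameter, $Z$ and $(g_i)_{i>k}$, so that $B$, $b$ and $W$ are fixed. Apply (F1), (F2) and Lemma A.3 to (B4), and then apply (F3). In both models we obtain

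$$
\mathrm{TV}\Big((S,\|y_\perp\|^2),\ (\chi+U\varphi(2),\chi^2_n)\Big)\to0,
$$

where $\chi$, $U$ and $\chi_n^2$ are independent. The comparison law is the same for the two models.

For $0\le l\le2p=k-2$, interpolation gives $\langle y_\parallel,G^ly_\parallel\rangle=\sum_{j\le k}\theta_j^lS_j$. Hence $F^\top F$ is a fixed function of $(S,\|y_\perp\|^2)$, and its laws in the two models are $o(1)$ apart.

For an orthogonal matrix $O$, the map $(Z,\varepsilon)\mapsto(OZ,O\varepsilon)$ preserves each model and sends $F$ to $OF$. Two matrices with the same Gram matrix differ by such an $O$. In both models, the conditional law of $F$ given $F^\top F$ is therefore the uniform law on the corresponding orbit. This proves (a).

**Step 6: The infinite run.** We have $v_t=y_\perp+(I-\beta\lambda G)^ty_\parallel$. Let $h_t$ be the Taylor polynomial of degree $p$ of $z\mapsto(1-\beta\lambda z)^t$ at $z=2$, and put

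$$
\bar v_t=y_\perp+h_t(G)y_\parallel .
$$

This is a fixed function of $F$, and $\bar v_t=v_t$ for $t\le p$. Note that $p\ge n^\alpha$.

On the complex disc $|z-2|\le3/2$, we have $|1-\beta\lambda z|\le1-\beta\lambda/2$. By Cauchy's estimates, the Taylor remainder on $[1,3]$ is at most $2(2/3)^p(1-\beta\lambda/2)^t$. Using (B2), we obtain with probability $1-o(1)$

$$
\sum_{t\ge0}\|\bar v_t-v_t\|\le\frac{4(2/3)^p\|y\|}{\beta\lambda}\le\exp(-n^\alpha).
$$

Define $\tilde v=\bar v$ whenever the sum on the left is at most $\exp(-n^\alpha)$, and $\tilde v=v$ otherwise. This proves (b). ∎

### Proof of Proposition 2

Let $(r,s)\in\Gamma$, $\rho\in\mathcal P(r,s)$ and $t_0=t(r,s)$. Work on the event of Lemma A.2 intersected with $\{\|y\|\le n/3\}$. By Markov's inequality, the latter event has probability at least $1-C/n$.

The matrix $Q^u-Q^{2u}$ is positive semidefinite and is bounded above by both $Q^u$ and $I-Q^{2u}$. Since $t_0^{-2r}\asymp t_0^s/n$, Lemma A.2 gives, for all $u\in\mathcal T$,

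$$
\mathcal L_{u/2}-\mathcal L_u\le2\|q_{u/2}(L_{K,D})f_\rho\|_D^2+2V_u\le C_1\Big(u^{-2r}+\frac{u^s}n\Big).
$$

The left side of (4) differs from $\mathcal L_{u/2}-\mathcal L_u$ by at most $2/n$. With $C_\Gamma=C_1+2$, the point $(r,s)$ is therefore accepted. It follows that $\hat r\ge r$ and $\hat s\le s$.

Write $\|\cdot\|_0=\|\cdot\|_D$ and $\|\cdot\|_{1/2}=\|\cdot\|_K$, and let $a\in\{0,1/2\}$. The error $f_{t_0}-f_\rho$ is the sum of $-q_{t_0}(L_{K,D})f_\rho$ and the KGD iterate for the labels $\varepsilon$. Apply Lemma A.1 to the latter, with times $0$ and $t_0$. This gives

$$
\|f_{t_0}-f_\rho\|_a\le Ct_0^{a-r}+t_0^aV_{t_0}^{1/2}\le Cn^{-\frac{r-a}{2r+s}} .\tag{B6}
$$

Since $(\hat r,\hat s)$ is accepted, Lemma A.1 also gives

$$
\|f_u-f_{u/2}\|_a\le C\big(u^{a-\hat r}+u^{a+\hat s/2}n^{-1/2}\big),\qquad u\in\mathcal T .
$$

By compactness, the exponents $a-\hat r<0$ and $a+\hat s/2>0$ are bounded away from zero. Summing the two geometric series between $t_0$ and $\hat t$, in whichever order these occur, yields

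$$
\|f_{\hat t}-f_{t_0}\|_a\le C\sum_{t\in\{t_0,\hat t\}}\big(t^{a-\hat r}+t^{a+\hat s/2}n^{-1/2}\big).
$$

The term at $t_0$ is at most $Cn^{-(r-a)/(2r+s)}$, because $\hat r\ge r$ and $\hat s\le s$. The term at $\hat t$ is at most $Cn^{-(\hat r-a)/(2\hat r+\hat s)}$. It obeys the same bound, since $(r-a)/(2r+s)$ increases in $r$ and decreases in $s$.

Together with (B6), this proves the empirical and RKHS bounds for $f_{\hat t}$. The $L^2$ bound follows from Lemma A.2(i), which gives $\|f\|_\rho^2\le2\|f\|_D^2+t_0^{-1}\|f\|_K^2$.

Finally, $\hat t\le n$ implies $\|\hat{\mathbf c}-\mathbf c_{\hat t}\|\le1/n$. Hence $\|\hat f-f_{\hat t}\|_K\le n^{-1/2}$, which is negligible in all three norms. ∎

## Appendix C: Proof of theorems and corollaries

### Proof of Theorem 1

By Proposition 1, the two models can be coupled so that, with probability $1-o(1)$, they have the same matrix $F$ and the same run $(\tilde v_t)$. Use the same randomization of the strategy in both models. On this event it returns the same vector $\hat{\mathbf c}$.

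Let $\mathbb K_1,\mathbb K_0$ be the two kernel matrices, and let $\mathbf f=(f_\rho(x_i))_{i\le n}$ in Model 1. The vectors $y_\parallel$ and $Gy_\parallel$ are columns of $F$. Thus $y_\parallel$ is common to both models, and $\mathbb K_1y_\parallel=\mathbb K_0y_\parallel$. By symmetry of the kernel matrices,

$$
\|y_\parallel\|^2=\langle y_\parallel,y_\parallel-\mathbf f\rangle+\langle y_\parallel,\mathbf f-\mathbb K_1\hat{\mathbf c}\rangle+\langle y_\parallel,\mathbb K_0\hat{\mathbf c}\rangle .
$$

The Cauchy–Schwarz and triangle inequalities give

$$
\|\mathbf f-\mathbb K_1\hat{\mathbf c}\|+\|\mathbb K_0\hat{\mathbf c}\|\ge\|\mathbf f\|-2\|y_\parallel-\mathbf f\| .
$$

In Model 1, $\|\mathbf f\|^2\ge2J(1-o_P(1))$. Also $y_\parallel-\mathbf f$ is the projection of the noise onto a space of dimension at most $k+1$, so its squared norm is $o_P(J)$. The right side is therefore at least $\sqrt J$ with probability $1-o(1)$. By (B1), in at least one of the two models,

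$$
\|\hat f-f_\rho\|_D\ge\tfrac12\sqrt{J/n}\ge\lambda^r/10 .
$$

In that model, $g=\hat f-f_\rho$ is a linear form in the first $d$ coordinates. By (B2), $\|g\|_D^2\le3\lambda\|g\|_K^2$. By Step 1 of the proof of Proposition 1, $\|g\|_\rho^2\ge\lambda\|g\|_K^2/2$. Hence

$$
\|g\|_K\ge\frac{\lambda^{r-1/2}}{10\sqrt3},\qquad\|g\|_\rho\ge\frac{\lambda^r}{10\sqrt6}.
$$

Since $10\sqrt6<25$, the event $\mathcal B$ occurs in that model. The probabilities of $\mathcal B$ in the two models thus sum to at least $1-o(1)$, and none of the exceptional events depends on the strategy. Each of these probabilities is an average over distributions in the corresponding class, so it is at most the supremum over that class. ∎

### Proof of Theorem 2

Let $\alpha_R>0$ be the minimum of $\alpha$ in (2) over $(r,s),(r,s')\in R$.

**Necessity.** Suppose that (5) fails for a pair $i,j$. Apply Theorem 1 with $(r,s,s')=(r_i,s_i,s_j)$. The run in that theorem is $\eta_n$-accurate.

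Since $e_i>(r_i-a_i)/(2r_i+s_j)$, meeting requirement $i$ forces $P_\rho(\mathcal B)\to0$ uniformly on $\mathcal P(r_i,s_i)$. Since $e_j>(r_i-a_j)/(2r_i+s_j)$, meeting requirement $j$ forces the same on $\mathcal P(\infty,s_j)\subset\mathcal P(r_j,s_j)$. Together these contradict Theorem 1.

**Sufficiency.** For each requirement define the compact set

$$
\Sigma_i=\Big\{(r,s)\in R:\ (r,s)\preceq(r_i,s_i),\ \ \frac{r-a_i}{2r+s}\ge e_i\Big\}.
$$

If a compact chain $\Gamma$ intersects $\Sigma_i$, then its chain rule meets requirement $i$, by Proposition 2 and the nesting of the classes. It remains to find one compact chain that intersects every $\Sigma_i$.

First consider a finite family. Choose $i$ with the smallest $r_i$ and $j$ with the largest $s_j$. The point $(r_i,s_j)\in R$ precedes every point of the family, and by (5) it belongs to $\Sigma_i$ or to $\Sigma_j$. Record this point, delete a requirement whose set contains it, and repeat. The smallest remaining regularity never decreases, and the largest remaining capacity never increases. The recorded points therefore form a chain that intersects all the sets.

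For a general family, recall that the nonempty compact subsets of $R$ form a compact space in the Hausdorff metric. The chains form a closed subspace, because comparability is the closed condition $(r-r')(s-s')\le0$. For each $i$, the chains that intersect $\Sigma_i$ also form a closed set. By the finite case, these closed sets have the finite intersection property. They therefore have a common element. ∎

### Proof of the corollaries

If $\Gamma$ is a chain, Proposition 2 gives the minimax rates on it. Otherwise $\Gamma$ contains points with $r<r'$ and $s<s'$. For $a\in\{0,1/2\}$ we then have

$$
\frac{r-a}{2r+s'}<\min\Big\{\frac{r-a}{2r+s},\ \frac{r'-a}{2r'+s'}\Big\},
$$

so the minimax exponents violate (5). This proves Corollary 1.

For Corollary 2, apply Theorem 1 with $r=1/2$. Since $s<s'$, the assumed rate makes the first supremum tend to zero. The second supremum therefore tends to one, and $f_\rho=0$ on its class. ∎
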